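# The Number of Independent Agents Needed for Fast Linear Convergence in Non-Smooth Sharing Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study sharing problems in which the local terms and the coupling function may all be non-smooth. There are $E$ resources and $K$ independent random agents with strongly convex costs. Only the *expected* dual function is assumed strongly concave, with condition number $\kappa$. Let $\sigma$ be the relative size of an independent random perturbation of the demand, $\varepsilon$ the target accuracy, and $\alpha=\max\{\sigma,\varepsilon\}$. We prove that $O(\kappa E\log(2\kappa/\alpha))$ agents suffice, with high probability and on instances of bounded scale, for the dual to grow quadratically down to accuracy $\varepsilon$. A decentralized method with exact local solves then converges at an accelerated linear rate that does not depend on $E$ or $\sigma$. When $\sigma>0$, this holds at all accuracies at once. Conversely, for large $E$ and $\alpha\le\min\{E^{-8},1/\kappa\}$, we construct i.i.d. populations, smaller by only a constant factor, for which this growth fails. On these populations, every randomized method with polynomially many proximal calls needs order $E^{1/3}$ rounds, up to logarithms, even with unlimited communication.**

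***Index Terms*—Sharing problem, non-smooth optimization, linear convergence, quadratic growth, lower bound.**

## I. Introduction

Suppose that $K$ agents on a connected graph share $E$ resources and wish to solve

$$\min_{w_1,\ldots,w_K}\ \sum_{k=1}^K\big(J_k(w_k)+R_k(w_k)\big)+h\Big(\sum_{k=1}^K(B_kw_k-b_k)\Big).\tag{1}$$

Agent $k$ holds a smooth, strongly convex cost $J_k$, a convex term $R_k$, a matrix $B_k\in\mathbb R^{E\times Q_k}$, and a demand $b_k$. The convex function $h$ is public. Both $R_k$ and $h$ may be non-smooth and may take the value $+\infty$.

Alghunaim, Lyu, Yan, and Sayed [1] established decentralized linear convergence in two cases. In the first, $h$ is smooth. In the second, every $R_k$ vanishes and $B=[B_1\ \cdots\ B_K]$ has full row rank. Neither case covers power dispatch with capacity limits and a balance constraint, or $\ell_1$-regularized recovery under a constraint on the residual.

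In the second case, the rank condition is imposed on the agents collectively, whereas smoothness is imposed on each of them. We ask whether smoothness can be collective too. A generator at capacity ignores a small price change, but a diverse population should contain others that respond. We determine how large the population must be for this reasoning to hold for arbitrary convex $R_k$ and $h$.

### A. Related Works

The rates in [1] were improved in [2] and accelerated in [3], under the same two structural conditions. For smooth costs and affine coupling, [4] gives matching upper and lower bounds. None of these linear rates allows both $R_k$ and $h$ to be non-smooth. For consensus problems, private non-smooth terms exclude a dimension-free linear rate in the worst case [5].

Linear convergence with several non-smooth terms is known under polyhedrality or error-bound assumptions [6]–[8], with constants that depend on the instance. Some local error bound also holds after almost every linear perturbation [9], but with no control of its constant. Smoothed complexity bounds for several continuous methods appear in [10]. In our result, the perturbation affects only the required number of agents, and only through a logarithm. Table I compares the settings.

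**TABLE I.** Linear convergence results for (1). Here $\kappa$ is the dual condition number appropriate to each row, $\chi$ is the network condition number, and $\tilde O$ hides logarithms of problem parameters.

| Reference | $R_k$ | $h$ | Further condition | Rounds per digit |
|---|---|---|---|---|
| [1]–[3] | convex | smooth | none | $\tilde O(\sqrt{\kappa\chi})$ in [3] |
| [1]–[3] | $0$ | convex | $B$ has full row rank | $\tilde O(\sqrt{\kappa\chi})$ in [3] |
| [4] | $0$ | equality constraint | feasibility | $\Theta(\sqrt{\kappa\chi})$ |
| This work | convex | convex | Assumptions 2, 3; bounded scale; $K$ as in (9) | $O(\sqrt{\kappa\chi}\log 2\kappa)$, with high probability |

The idea that aggregation smooths demand comes from economics [11]. Mathematically, the dual of (1) with random agents is an empirical risk. Covering arguments give risk bounds for smooth convex losses from about $\kappa E\log(1/\varepsilon)$ samples, where $\varepsilon$ is the resolution of the cover [12]. The case $\sigma=0$ of our Theorem 1 is of this type. Exact linear convergence needs control at every resolution, which a finite cover does not provide. Uniform convergence of Hessians [13] provides it, but requires a regularity that non-smooth $R_k$ destroy.

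Feldman [14] showed that empirical risks can have flat regions absent from the population risk when the sample size is linear in the dimension. Later work encodes the sample in the iterates of gradient descent [15]. Those results concern generalization. We combine their ideas with alternating chains [16] and hidden random directions [17], [18] to bound the cost of *solving* the sampled problem.

### B. Contribution

For independent agents whose expected dual is strongly concave, we prove the following.

- With $O(\kappa E\log(2\kappa/\alpha))$ agents, the dual of an instance of bounded scale has quadratic growth down to accuracy $\varepsilon$, with high probability. The growth constant is within an absolute factor of the population constant. If $\sigma>0$, one may take $\varepsilon=0$ (Theorem 1).
- Under this growth, a gossip method with exact local solves needs $O(\sqrt{\kappa\chi}\log 2\kappa)$ rounds per digit, after a logarithmic start-up cost (Theorem 2).
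- For large $E$ and $\alpha\le\min\{E^{-8},1/\kappa\}$, this number of agents is necessary for the growth, up to an absolute constant. Below it, we also prove a round lower bound for all randomized proximal-oracle methods (Theorem 3). The round bound exceeds the upper bound when, for example, $\kappa$ is fixed, the oracle budget is polynomial, and $\log(1/\varepsilon)\le E^{1/4}$.

*Notation:* The open Euclidean ball is $\mathbb B(x,t)$, and $\omega_E=\operatorname{vol}\mathbb B(0,1)$ in $\mathbb R^E$. For vectors indexed by agents, $\operatorname{rms}(x_k)=(\frac1K\sum_k\|x_k\|^2)^{1/2}$. The conjugate of $f$ is $f^*$, and $\operatorname{prox}_f(x)=\arg\min_u f(u)+\frac12\|u-x\|^2$.

## II. Dual Formulation and Population Model

### A. Dual Formulation

**Assumption 1 (Objective Function):** Each $J_k$ is smooth and $\nu$-strongly convex, and $\|B_k\|^2\le\nu L$. The functions $R_k$ and $h$ are proper, closed, and convex.

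The response of agent $k$ to a price $y$ and its dual function are

$$w_k(y)=\arg\min_w\ J_k(w)+R_k(w)+y^{\mathsf T}B_kw,\qquad f_k(y)=(J_k+R_k)^*(-B_k^{\mathsf T}y).$$

The function $f_k$ is convex and $L$-smooth, $\nabla f_k(y)=-B_kw_k(y)$, and

$$\nu\|w_k(y)-w_k(y')\|^2\le(\nabla f_k(y)-\nabla f_k(y'))^{\mathsf T}(y-y')\le L\|y-y'\|^2.\tag{2}$$

Let $F=\frac1K\sum_kf_k$, $g=\frac1Kh^*$, and $b=\frac1K\sum_kb_k$. After a change of sign and scale, the dual of (1) is

$$\min_y\ \Psi(y)\triangleq F(y)+g(y)+b^{\mathsf T}y.\tag{3}$$

If $y^\star$ solves (3), then $w_k^\star=w_k(y^\star)$ is the unique solution of (1).

### B. Population Model

Fix a price scale $\rho>0$. The function $h$ and the constants $\nu,L$ are deterministic.

**Assumption 2 (Population):** The triples $(J_k,R_k,B_k)$ are independent, with jointly measurable response maps. There is $\mu>0$ such that, for all $y,y'\in\mathbb B(0,3\rho)$,

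$$\mathbb E\,(\nabla F(y)-\nabla F(y'))^{\mathsf T}(y-y')\ge\mu\|y-y'\|^2.\tag{4}$$

We write $\kappa=L/\mu\ge1$.

**Assumption 3 (Demand):** The vector $b$ is independent of the triples, and $\sigma\in[0,1]$. If $\sigma>0$, then $b$ has a density bounded by $1/\operatorname{vol}\mathbb B(0,\sigma\mu\rho)$. If $\sigma=0$, its law is unrestricted.

The agents need not be identically distributed. In two standard models, (4) follows from the rank condition of [1].

**Proposition 1 (Examples):** Let Assumption 1 hold, and let $B$ be deterministic with $\lambda_B\triangleq\lambda_{\min}(BB^{\mathsf T})/K>0$.

(a) Let $J_k(w)=J_k^0(w)+q_k^{\mathsf T}w$, where $J_k^0$ is $\delta$-smooth, $R_k$ is $\ell$-Lipschitz with $\ell>0$, and both are deterministic. Let the $q_k\sim\mathcal N(0,s_q^2I)$ be independent. Then (4) holds for every $\rho$ with $\mu=\frac{\lambda_B}{4\delta}\mathbb P(|Z|\ge4\ell/s_q)$, where $Z$ is standard normal.

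(b) Let $w_k$ be scalar, $J_k(w)=\frac\nu2w^2+q_kw$, and let $R_k$ be the indicator of $[0,1]$. Let the $q_k$ be independent, with densities at least $p_0>0$ on $[-\nu-3\rho\|B_k\|,\,3\rho\|B_k\|]$. Then (4) holds with $\mu=p_0\lambda_B$.

*Proof:* See Appendix A. ■

We say that an instance has *scale $\rho$* if (3) has a solution $y^\star$ with

$$\|y^\star\|\le\rho,\qquad\|\nabla F(0)+b\|\le L\rho.\tag{5}$$

Accuracy is measured by $\operatorname{err}(w)=\sqrt{\nu/L}\,\operatorname{rms}(w_k-w_k^\star)/\rho$.

**Remark 1 (Scale):** Condition (5) bounds the initial distance and the initial imbalance. When (4) holds globally, enlarging $\rho$ only rescales $\sigma$ and $\varepsilon$, which enter our upper bounds through logarithms.

## III. Proposed Decentralized Solution

### A. Network Combination Matrix

Let $A$ be a symmetric, doubly stochastic, primitive matrix supported on the graph. Let $\chi=1/(1-\lambda_2(A))$, where $\lambda_2(A)$ is its second largest eigenvalue. Set

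$$n=\lceil32\sqrt\kappa\rceil,\qquad\zeta=\frac1{3n(n+1)},\qquad\theta=\frac{\zeta}{1600\kappa}.$$

Chebyshev acceleration [19] gives a polynomial $W$ in $A$, of degree $O(\sqrt\chi\log(1/\theta))=O(\sqrt\chi\log2\kappa)$, such that $W\mathbf 1=\mathbf 1$ and $\|W-\frac1K\mathbf 1\mathbf 1^{\mathsf T}\|\le\theta$.

### B. Restarted Dual Consensus Algorithm

**Algorithm 1.** Start from $u_{k,0}=v_{k,0}=y_{k,0}=\hat y_{k,0}=0$. For $i\ge1$, agent $k$ computes

$$\begin{aligned}
w_{k,i}&=w_k(\hat y_{k,i-1}),\\
u_{k,i}&=\hat y_{k,i-1}+(B_kw_{k,i}-b_k)/L,\\
v_{k,i}&=\textstyle\sum_lW_{kl}\,(v_{l,i-1}+u_{l,i}-u_{l,i-1}),\\
y_{k,i}&=\operatorname{prox}_{g/L}(v_{k,i}),\\
\hat y_{k,i}&=y_{k,i}+\beta_i(y_{k,i}-y_{k,i-1}).
\end{aligned}\tag{6}$$

With $j=i\bmod n$, we take $\beta_i=(j-1)/(j+2)$ if $j\ne0$ and $\beta_i=0$ if $j=0$. In the first iteration only, $W$ is replaced by $W^{m_0}$. Here $m_0$ is the least positive integer with $\theta^{m_0-1}\Gamma\le1$, and $\Gamma$ is any upper bound on $\operatorname{rms}(u_{k,1})/\rho$.

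**Remark 2 (Origin of the Update):** The agents average the *input* of the proximal map, which is the device of [1]. Restarts under quadratic growth [20] and acceleration with tracking and repeated gossip [21] are also known. When $J_k$ is $\frac\nu2\|\cdot\|^2$ plus a linear term, the local solve is one proximal call to $R_k$.

## IV. Linear Convergence Results

### A. Auxiliary Results

The solution $y^\star$ depends on the agents, so concentration at a fixed price does not apply to it. Moreover, $g$ may confine $y^\star$ to a null set on which $F$ has no Hessian. We address both points by working with the input of the proximal map. Define

$$\lambda=\mu/2,\qquad P=\operatorname{prox}_{g/L},\qquad T=\operatorname{prox}_{(F+g)/\lambda},\qquad G=I-\nabla F/L,$$

$$X(v)=P(v)+\tfrac L\lambda\big(v-G(P(v))\big),\qquad V(x)=G(T(x))+\tfrac\lambda L\big(x-T(x)\big).$$

None of these maps depends on $b$, and $P$ is deterministic. Call $v$ *good* if $P$ and all the maps $\nabla f_k\circ P$ are differentiable at $v$, with Jacobians $\Pi$ and $D_k$ satisfying

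$$\tfrac1K\textstyle\sum_k(\Pi u)^{\mathsf T}D_ku\ge\lambda\|\Pi u\|^2\quad\text{for all }u.\tag{7}$$

**Lemma 1 (Change of Variables):** The maps $X$ and $V$ are mutually inverse, with Lipschitz constants at most $5\kappa$ and $3/2$, and $T=P\circ V$. If $v$ is good, then $T$ is differentiable at $X(v)$ and $\|T'(X(v))\|\le1/2$.

**Lemma 2 (Exceptional Set):** Let $\Omega=\{v:\|v\|<5\rho,\ \|P(v)\|<3\rho\}$ and $\mathcal X=\{X(v):v\in\Omega\text{ is not good}\}$. Under Assumptions 1 and 2,

$$\mathbb E\operatorname{vol}\mathcal X\le\omega_E(25\kappa\rho)^E\,E\,e^{-K/(8\kappa)}.$$

**Lemma 3 (Contraction):** Let $t>0$. Suppose that $T$ is differentiable with $\|T'\|\le1/2$ on $\mathbb B(x,2t)\setminus\mathcal X$, and that

$$\operatorname{vol}\big(\mathcal X\cap\mathbb B(x,2t)\big)\le\tfrac14\,\omega_E(t/16)^E.\tag{8}$$

Then $\|T(x')-T(x)\|\le3t/4$ whenever $\|x'-x\|=t$.

*Proofs:* See Appendix B. ■

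### B. Quadratic Growth and Linear Convergence

**Theorem 1 (Enough Agents):** Let Assumptions 1–3 hold. Let $\varepsilon\in[0,1]$, $\alpha=\max\{\sigma,\varepsilon\}>0$, $p\in(0,1)$, and

$$K\ge8\kappa\Big(E\ln\frac{1200\kappa}\alpha+\ln\frac{4E}p\Big).\tag{9}$$

Outside an event of probability at most $p$, if a dual solution $y^\star$ satisfies (5), then

$$\Psi(y)-\Psi(y^\star)\ge\frac\mu{32}\|y-y^\star\|^2\quad\text{whenever }\ \varepsilon\rho\le\|y-y^\star\|\le\rho.\tag{10}$$

*Proof:* See Appendix B. ■

**Theorem 2 (Linear Convergence):** Let Assumption 1 hold, and let a dual solution with $\|y^\star\|\le\rho$ satisfy (10). For every integer $s\ge1$ with $2^{-s}\ge\varepsilon$, the iterates $w_{k,sn+1}$ of Algorithm 1 satisfy $\operatorname{err}\le2^{1-s}$. They are computed in

$$O\big(s\sqrt{\kappa\chi}\,\log2\kappa+\sqrt\chi\,\log(2+\Gamma)\big)$$

communication rounds, with an absolute implied constant.

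*Proof:* See Appendix C. ■

For $\sigma>0$, we may take $\varepsilon=0$ and obtain linear convergence to the exact solution. For $\sigma=0$, the guarantee covers order $K/(\kappa E)$ digits once $K\gg\kappa E\log2\kappa$. We show next that this limitation is real.

## V. Lower Bound

An *oracle method with budget $M$* knows $h$ and all $J_k,B_k,b_k$, and may use shared randomness. In each round, agent $k$ evaluates $\operatorname{prox}_{tR_k}(x)$ at up to $M$ adaptively chosen pairs $(t,x)$ with $t>0$. All agents then learn everything that any agent has seen. The output is any measurable function of this information. We impose no span condition and no bound on the queries or messages.

**Theorem 3 (Too Few Agents):** Let $\kappa\ge8$, let $N\ge3$ and $M\ge1$ be integers, and let $\alpha=\max\{\sigma,\varepsilon\}$. Suppose that

$$E\ge128N^3\ln(40KMN^2),\qquad0<\alpha\le E^{-8},\qquad32\kappa\le K\le\frac{\kappa E}{228}\ln\frac1\alpha.\tag{11}$$

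There is a family of i.i.d. populations satisfying Assumptions 1–3 with $\nu=L=\rho=1$ and $\mu=1/\kappa$, in which $J_k=\frac12\|\cdot\|^2$, $B_k=-I$, and $h$ is the indicator of a point, with the following property. For every oracle method with budget $M$ and $N-2$ rounds, there is a member of the family on which, with probability at least $4/5$:

1. the instance has scale $1$;
2. (10) fails at every dual solution;
3. the output satisfies $\operatorname{err}>\varepsilon$.

*Proof:* See Appendix D. ■

In the construction, the equilibrium price encodes which types of agents were drawn. Each type stops responding near the prices that encode its own presence. At any fixed price, many types still respond, so (4) holds. At the equilibrium price, those types are exactly the ones missing from the sample.

**Remark 3 (Sharpness):** For $\alpha\le\min\{E^{-8},1/\kappa\}$ and fixed $p$, the bounds on $K$ in (9) and (11) differ by an absolute factor. Thus, in the range of Theorem 3, the threshold for (10) is

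$$K=\Theta\Big(\kappa E\log\frac1{\max\{\sigma,\varepsilon\}}\Big).$$

To compare round counts, fix $\kappa$, let $M$ be polynomial in $E$, and let $\sigma\le\varepsilon$ with $8\ln E\le\ln(1/\varepsilon)\le E^{1/4}$. Above the threshold, Theorems 1 and 2, applied with $\varepsilon/4$, give $O(\log(1/\varepsilon))$ rounds on the complete graph with exact averaging. Below it, $\Omega((E/\log E)^{1/3})$ rounds are necessary. By contrast, if all $f_k$ are quadratic, matrix concentration gives (10) with only $O(\kappa\log 2E)$ agents.

**Remark 4 (Scope):** We do not claim that the exponent $1/3$ is optimal. When $\log(1/\varepsilon)$ exceeds $E^{1/3}$, part 2 of Theorem 3 still separates the two regimes, but part 3 does not. The hard terms $R_k$ have long descriptions, and fewer agents may suffice for structured terms such as boxes.

## VI. Conclusion

For independent agents with a strongly concave expected dual, the condition $R_k=0$ of [1] can be replaced by a condition on the number of agents. For large $E$, polynomially small $\alpha$, and bounded scale, order $\kappa E\log(1/\alpha)$ agents are necessary and sufficient for the dual to inherit the growth of the population. The threshold for demand perturbations of constant relative size remains open.

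## Appendix A: Proof of Proposition 1

(a) Let $\varphi=(J_k^0+R_k)^*$, so that $f_k(y)=\varphi(-B_k^{\mathsf T}y-q_k)$. Fix $x$ and a unit vector $e$, and let $\psi(t)=e^{\mathsf T}\nabla\varphi(x+te)$. This function is Lipschitz and nondecreasing.

Let $w=\nabla\varphi(x+te)$ and $w'=\nabla\varphi(x+(t+4\ell)e)$, and put $\Delta=\nabla J_k^0(w')-\nabla J_k^0(w)$. Then $4\ell e=\Delta+\xi'-\xi$ for some $\xi\in\partial R_k(w)$ and $\xi'\in\partial R_k(w')$. These subgradients have norm at most $\ell$, so $\|\Delta\|\ge2\ell$. Monotonicity of $\partial R_k$ and cocoercivity of $\nabla J_k^0$ give

$$4\ell\big(\psi(t+4\ell)-\psi(t)\big)\ge\Delta^{\mathsf T}(w'-w)\ge4\ell^2/\delta.$$

Let $\phi$ be the density of $\mathcal N(0,s_q^2)$. Splitting the line into intervals of length $4\ell$ yields

$$\int\psi'\phi\ \ge\ \frac{2\ell}\delta\sum_{j\ge1}\phi(4\ell j)\ \ge\ \frac1{4\delta}\,\mathbb P(|Z|\ge4\ell/s_q).$$

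By conditioning on the component of $q_k$ orthogonal to $e$, we see that $x\mapsto\mathbb E\nabla\varphi(x-q_k)$ is strongly monotone with this modulus. Composing with $B_k^{\mathsf T}$ and averaging over $k$ gives (4).

(b) With $t=B_k^{\mathsf T}y$, the response is $-(q_k+t)/\nu$ clipped to $[0,1]$. For $|t|\le3\rho\|B_k\|$, its mean has derivative $-\nu^{-1}\mathbb P(-\nu-t<q_k<-t)\le-p_0$. Averaging over $k$ gives (4). ■

## Appendix B: Proofs of Lemmas 1–3 and Theorem 1

### A. Proof of Lemma 1

We have $y=P(v)$ if and only if $L(v-y)\in\partial g(y)$. Likewise, $y=T(x)$ if and only if $\lambda(x-y)-\nabla F(y)\in\partial g(y)$. The two inclusions coincide when $\lambda(x-y)=L(v-G(y))$. Solving this relation for $x$ or for $v$ shows that $X$ and $V$ are inverse and that $T=P\circ V$. The maps $P$, $G$, $T$, and $I-T$ are nonexpansive, which gives the Lipschitz constants $1+4\kappa$ and $1+1/(2\kappa)$.

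At a good point,

$$X'=\Pi+\tfrac1\lambda\Big(\tfrac1K\textstyle\sum_kD_k+L(I-\Pi)\Big).$$

Firm nonexpansiveness of $P$ gives $(\Pi u)^{\mathsf T}(u-\Pi u)\ge0$. Together with (7), this yields $(\Pi u)^{\mathsf T}X'u\ge2\|\Pi u\|^2$, and hence $\|\Pi u\|\le\frac12\|X'u\|$. Since $V$ is Lipschitz, $X'$ is invertible and $V$ is differentiable at $X(v)$ with Jacobian $(X')^{-1}$. Therefore $T'=\Pi(X')^{-1}$ has norm at most $1/2$. ■

### B. Proof of Lemma 2

By the theorems of Rademacher and Fubini, for almost every $v\in\Omega$ the maps $P$ and $\nabla f_k\circ P$ are almost surely differentiable at $v$. Fix such a $v$. Take difference quotients between $P(v+tu)$ and $P(v)$, and apply bounded convergence in (4). We obtain

$$\|D_ku\|\le L\|\Pi u\|,\qquad(\Pi u)^{\mathsf T}D_ku\ge0,\qquad\textstyle\sum_k\mathbb E(\Pi u)^{\mathsf T}D_ku\ge K\mu\|\Pi u\|^2.$$

In particular, $D_k$ vanishes on $\ker\Pi$. Hence $(\Pi u)^{\mathsf T}D_ku=(\Pi u)^{\mathsf T}H_k(\Pi u)$ for a symmetric operator $H_k$ on the range of $\Pi$. Because $\Pi$ is deterministic, the $H_k$ are independent. They satisfy $0\preceq H_k\preceq LI$ and $\sum_k\mathbb EH_k\succeq K\mu I$.

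Under these conditions, the matrix Chernoff inequality [22] states that

$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_kH_k\big)\le K\mu/2\Big)\le Ee^{-K\mu/(8L)}.$$

If $\Pi=0$, condition (7) is trivial. In either case, $v$ fails to be good with probability at most $Ee^{-K/(8\kappa)}$. Integrate over $\Omega\subset\mathbb B(0,5\rho)$, and note that $X$ multiplies volumes by at most $(5\kappa)^E$. ■

### C. Proof of Lemma 3

For $a\in\mathbb B(0,t/16)$, integration along the translated segment gives

$$\|T(x'+a)-T(x+a)\|\le\frac t2+\frac t2\int_0^1\mathbf 1_{\mathcal X}\big(x+a+s(x'-x)\big)\,ds.$$

These segments lie in $\mathbb B(x,2t)$. By (8), the average of the integral over $a$ is at most $1/4$. So for some $a$ the left side is at most $5t/8$. Removing the translation costs at most $2\|a\|\le t/8$. ■

### D. Proof of Theorem 1

Let $y^\star$ satisfy (5), and put $x^\star=y^\star-b/\lambda$. Optimality gives $T(x^\star)=y^\star$. Also,

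$$\|V(x^\star)\|=\|G(y^\star)-b/L\|\le\|y^\star\|+\|\nabla F(0)+b\|/L\le2\rho.$$

By Lemma 1, $V$ maps $\mathbb B(x^\star,2\rho)$ into $\Omega$. Hence $\|T'\|\le1/2$ on $\mathbb B(x^\star,2\rho)\setminus\mathcal X$. We show that, outside an event of probability at most $p$, condition (8) holds at $x^\star$ for all positive $t\in[\varepsilon\rho,\rho]$.

*Case $\alpha=\varepsilon$.* It suffices that $\operatorname{vol}\mathcal X\le\frac14\omega_E(\varepsilon\rho/16)^E$. By Lemma 2 and Markov's inequality, this fails with probability at most $4E(400\kappa/\varepsilon)^Ee^{-K/(8\kappa)}\le p$.

*Case $\alpha=\sigma$.* Let $\mathcal M$ be the open set of points $x$ at which (8) fails for some $t>0$. Each such point is the center of a ball with more than a fraction $\vartheta=32^{-E}/4$ of its volume in $\mathcal X$. The Hardy–Littlewood maximal inequality [23, Ch. 7] bounds the volume of these centers by $3^E\operatorname{vol}\mathcal X/\vartheta$. Thus $\operatorname{vol}\mathcal M\le4\cdot96^E\operatorname{vol}\mathcal X$.

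If $x^\star\in\mathcal M$, then $b=\lambda(T(x^\star)-x^\star)$ lies in $\lambda(T-I)(\mathcal M)$. This set depends only on the triples $(J_k,R_k,B_k)$, and its volume is at most $\lambda^E\operatorname{vol}\mathcal M$. By Assumption 3 and Lemma 2, it contains $b$ with probability at most

$$\frac{4(96\lambda)^E\,\mathbb E\operatorname{vol}\mathcal X}{\omega_E(\sigma\mu\rho)^E}\le4E\Big(\frac{1200\kappa}\sigma\Big)^Ee^{-K/(8\kappa)}\le p.$$

Now let $t=\|y-y^\star\|\in[\varepsilon\rho,\rho]$ be positive, and let $y^+=T(y-b/\lambda)=\operatorname{prox}_{\Psi/\lambda}(y)$. Lemma 3 gives $\|y^+-y^\star\|\le3t/4$, so $\|y-y^+\|\ge t/4$. Since $\lambda(y-y^+)\in\partial\Psi(y^+)$,

$$\Psi(y)\ge\Psi(y^+)+\lambda\|y-y^+\|^2\ge\Psi(y^\star)+\mu t^2/32.\qquad■$$

## Appendix C: Proof of Theorem 2

By convexity, (10) implies that for positive $t\in[\varepsilon\rho,\rho]$,

$$\Psi(y)-\Psi(y^\star)\ge\tfrac\mu{32}\,t\,\|y-y^\star\|\quad\text{whenever }\|y-y^\star\|\ge t.\tag{12}$$

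Let $\bar v_i$ be the average of the $v_{k,i}$, and let $\Delta_i=\operatorname{rms}(v_{k,i}-\bar v_i)$. Define $y_0=\hat y_0=0$ and, for $i\ge1$, $y_i=P(\bar v_i)$ and $\hat y_i=y_i+\beta_i(y_i-y_{i-1})$. Then $\operatorname{rms}(y_{k,i}-y_i)\le\Delta_i$.

By (6), $\bar v_i$ equals the average of the $u_{k,i}$. Since each $I-\nabla f_k/L$ is nonexpansive,

$$y_i=P\big(\hat y_{i-1}-(\nabla F(\hat y_{i-1})+b)/L+e_i\big),\qquad\|e_i\|\le2\Delta_{i-1}+\Delta_{i-2},$$

where $\Delta_{-1}=\Delta_0=0$. This is the accelerated proximal gradient method with gradient errors $Le_i$, restarted every $n$ steps. For it, [24, Proposition 2] gives, for $1\le j\le n$,

$$\Psi(y_{sn+j})-\Psi(y^\star)\le\frac{2L}{(j+1)^2}\Big(\|y_{sn}-y^\star\|+2\sum_{l=1}^jl\,\|e_{sn+l}\|\Big)^2.\tag{13}$$

Put $t_s=2^{-s}\rho$. For $i=sn+j$ with $1\le j\le n$ and $t_{s+1}\ge\varepsilon\rho$, we prove by induction on $i$ that

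$$\Delta_i\le\zeta t_{s+1},\qquad\|y_i-y^\star\|\le64\kappa t_s,\qquad\|y_i-y^\star\|\le t_{s+1}\ \text{ if }j=n.\tag{14}$$

The choice of $m_0$ gives $\Delta_1\le\theta\rho\le\zeta t_1$. For $i\ge2$,

$$\Delta_i\le\theta\big(\Delta_{i-1}+\operatorname{rms}(\hat y_{k,i-1}-\hat y_{k,i-2})\big).$$

The induction hypothesis gives $\operatorname{rms}(y_{k,l}-y^\star)\le130\kappa t_s$ for $\max\{0,i-3\}\le l<i$. Each extrapolated point has error at most three times this bound. Hence $\Delta_i\le781\kappa\theta t_s\le\zeta t_{s+1}$.

The errors in (13) are at most $3\zeta t_s$, and $\|y_{sn}-y^\star\|\le t_s$. Therefore

$$\Psi(y_i)-\Psi(y^\star)\le8Lt_s^2/(j+1)^2.$$

The right side is at most $2Lt_s^2$, so (12) with $t=t_s$ gives the second claim in (14). For $j=n$ it is less than $\mu t_{s+1}^2/32$, so (12) with $t=t_{s+1}$ gives the third.

Finally, $w_{k,sn+1}=w_k(y_{k,sn})$. By (2) and (14), its error is at most $(1+\zeta)2^{-s}$. The round count follows from the degree of $W$ and the value of $m_0$. ■

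## Appendix D: Proof of Theorem 3

If $f$ is convex and $1$-smooth, then $R=f^*-\frac12\|\cdot\|^2$ is proper, closed, and convex. An agent with this $R$, with $J=\frac12\|\cdot\|^2$, and with $B=-I$ has dual function $f$ and response $\nabla f$. It is therefore enough to specify the dual functions.

Split $\mathbb R^E=\mathcal U\oplus\mathcal Z$ orthogonally, with $E_1=\dim\mathcal U=\lfloor E/2\rfloor$. Set

$$m=\lceil8K/\kappa\rceil,\qquad r=\frac{64^{-m/E_1}}{16m^2},\qquad\gamma=\frac1{4N^{3/2}},\qquad\eta=2\gamma r,\qquad\tau=\frac\eta{16}.$$

Let $x=K/(\kappa E)$. We have $m\le9xE$, $E_1\ge E/3$, and $x^2\le e^x$. By (11),

$$r\ge\frac{e^{-114x}}{1296E^2}\ge\frac{\sqrt\alpha}{1296E^2}.$$

Condition (11) also gives $E\ge1280N^3\ge34560$ and $\sqrt\alpha\le E^{-4}$. Hence

$$\alpha\le\frac r{20E}\le\frac r{25600N^3}.\tag{15}$$

### A. Encoding the Sample

Let $\mathcal P$ be the set of empirical distributions of samples of size $1,\ldots,m$ from $\{1,\ldots,2m\}$. Then $|\mathcal P|\le\binom{3m}m\le8^m$. Distinct elements of $\mathcal P$ differ by at least $1/m^2$ in some coordinate.

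Draw $\xi_1,\ldots,\xi_{2m}$ independently and uniformly from the ball of radius $1/2$ in $\mathcal U$, and let $c_\pi=\sum_a\pi_a\xi_a$. For $\pi\ne\pi'$, conditioning on all but one $\xi_a$ gives

$$\mathbb P(\|c_\pi-c_{\pi'}\|\le4r)\le(8rm^2)^{E_1}=64^{-m}2^{-E_1}.$$

By a union bound, we can fix the $\xi_a$ so that the closed balls of radius $2r$ around the $c_\pi$ are disjoint.

### B. The Population

*Encoding agents.* For each $a\in\{1,\ldots,2m\}$, define

$$S_a(y)=c_\pi+2\big(\|y-c_\pi\|-r\big)_+\frac{y-c_\pi}{\|y-c_\pi\|}\quad\text{if }\|y-c_\pi\|\le2r\text{ and }\pi_a>0,$$

with $S_a(c_\pi)=c_\pi$, and let $S_a(y)=y$ elsewhere. This continuous map is the identity plus finitely many radial fields, so it is a gradient. Away from finitely many spheres, its Jacobian has eigenvalues in $[0,2]$. Thus

$$\nabla f(y)=\tfrac12\big(S_a(y)-\xi_a\big)$$

defines a convex, $1$-smooth function. Each of these $2m$ types has probability $2/(\kappa m)$.

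A point lies in at most one of the balls, and each $\pi$ has at most $m$ nonzero entries. Away from the spheres, at least $m$ types therefore have Hessian $I/2$, and their contribution to the expected Hessian is at least $I/\kappa$. Integrating along segments proves (4).

*Chain agents.* Take orthonormal vectors $e_1,\ldots,e_N\in\mathcal Z$, with $e_1$ fixed. The choice of $e_2,\ldots,e_N$ indexes the family. Let $d_l=e_l-e_{l+1}$ for $l<N$, and let $d_N=e_N$. For $j\in\{0,1\}$, define

$$C_j=\{z\in\mathcal Z:\ \|z\|\le r,\ \ d_l^{\mathsf T}z\le\eta\ \text{ for all }l\equiv j\ (\mathrm{mod}\ 2)\}.$$

A chain agent of type $j$ has $f(y)=\frac12\operatorname{dist}^2(y,\mathcal U+C_j)$. Each of these two types has probability $(1-4/\kappa)/2\ge1/4$. The corresponding $R$ is the support function of $\mathcal U+C_j$. Writing $x_{\mathcal Z}$ for the component of $x$ in $\mathcal Z$,

$$\operatorname{prox}_{tR}(x)=x_{\mathcal Z}-t\operatorname{proj}_{C_j}(x_{\mathcal Z}/t).\tag{16}$$

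*Coupling.* Let $h$ be the indicator of $\{-K\tau e_1\}$, so that $g(y)=-\tau e_1^{\mathsf T}y$. Let every $b_k$ equal an independent vector $b$, uniform on $\mathbb B(0,\sigma/\kappa)$. Take $b=0$ if $\sigma=0$.

Let $K_e$ count the encoding agents, and let $K_j$ count the chain agents of type $j$. Since $K\ge32\kappa$, Chernoff bounds show that with probability at least $0.99$,

$$2K/\kappa\le K_e\le m,\qquad K_0,K_1\ge K/8.\tag{17}$$

We assume (17) from now on.

### C. The Solution

Let $c=c_\pi$, where $\pi$ is the empirical distribution of the encoding agents. Each of them has $\pi_a>0$. Their gradients on the closed ball of radius $r$ around $c$ are therefore $\frac12(c-\xi_a)$, and these sum to zero.

Let $\tau_j=\tau K/K_j\in[\tau,8\tau]$. Define $z^0\in\operatorname{span}\{e_l\}$ by

$$d_l^{\mathsf T}z^0=\eta+\tau_j\|d_l\|^2\qquad(l\equiv j\bmod2).$$

Each right side is at most $2\eta$, and $e_i=\sum_{l\ge i}d_l$. Hence $\|z^0\|^2\le4\eta^2\sum_{i=1}^Ni^2\le\frac34r^2$.

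The $d_l$ of equal parity are orthogonal. So the projection of $z^0$ onto the polyhedron defining $C_j$ is $z^0-\tau_j\sum_{l\equiv j}d_l$. That polyhedron contains $0$, so the projection has norm at most $r$ and lies in $C_j$. At $y^0=c+z^0$, a chain agent of type $j$ thus responds with

$$w_k^0\triangleq w_k(y^0)=\tau_j\sum_{l\equiv j}d_l.\tag{18}$$

It follows that $\nabla F(y^0)=\tau\sum_ld_l=\tau e_1$, so $y^0$ minimizes $F+g$. The same computation applies to $y^0+u$ for every $u\in\mathcal U$ with $\|u\|\le r/2$.

On the sphere $\|y-c\|=2r$, the encoding agents contribute $\frac{K_e}{2K}(y-c)$ to $\nabla F$. The rest of $\nabla(F+g)$ is monotone and vanishes at $y^0$. Hence, on that sphere,

$$(y-y^0)^{\mathsf T}\nabla\Psi(y)\ge\frac{K_e}Kr^2-3r\|b\|\ge\frac{2r^2-3r\sigma}\kappa>0.$$

So dual solutions exist, and all of them lie in $\mathbb B(c,2r)\subset\mathbb B(0,1)$. Chain agents have $\nabla f(0)=0$, and each $S_a$ moves points by at most $r$. Thus $\|\nabla F(0)+b\|\le1$. This proves part 1.

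Let $y^\star$ be any dual solution, and take $u\in\mathcal U$ with $\|u\|=r/2$. One of the points $y=y^0\pm u$ satisfies $r/2\le\|y-y^\star\|\le3r$, which is within the range of (10). Since $y$ minimizes $F+g$, (15) gives

$$\Psi(y)-\Psi(y^\star)\le b^{\mathsf T}(y-y^\star)\le3r\sigma\mu<\tfrac\mu{32}(r/2)^2.$$

This proves part 2. Also, $\nabla F(y^\star)-\nabla F(y^0)=-b$. By (2), (15), and $\kappa\ge8$,

$$\operatorname{rms}\big(w_k^\star-w_k(y^0)\big)^2\le3r\sigma/\kappa\le\tau^2/64.\tag{19}$$

### D. Information Gained per Round

Choose $e_2,\ldots,e_N$ as a uniformly random orthonormal frame in $\mathcal Z\cap e_1^\perp$. Condition on the types, on $b$, and on the random seed of the method, all of which are independent of the frame. The oracles of the encoding agents do not depend on the frame.

Consider a simulated run in which, during round $i$, the sets $C_j$ in (16) keep the norm constraint but only the linear constraints with $l\le i$. Its transcript after round $i$ is a function of $e_1,\ldots,e_{i+1}$.

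Fix a round $i\le N-2$ and a chain agent of type $j$. Let $l_0\in\{i+1,i+2\}$ have parity $j$. The earlier transcript involves only $e_1,\ldots,e_i$, and the constraints kept for this agent have $l\le l_0-2$. So every projection $z$ computed for this agent in this round is a function of $e_1,\ldots,e_{l_0-1}$.

Given those vectors, each $e_l$ with $l\ge l_0$ is uniform on the unit sphere of a subspace of dimension $D\ge E/4$. The spherical cap bound [25] gives

$$\mathbb P\big(|e_l^{\mathsf T}z|>\gamma\|z\|\big)\le2e^{-D\gamma^2/2}\le2e^{-E/(128N^3)}.$$

The simulated outputs $w_k$ are functions of $e_1,\ldots,e_{N-1}$, so the same bound applies to the event $|e_N^{\mathsf T}w_k|>\gamma\|w_k\|$. There are at most $2KMN^2$ such events in total. By (11), none occurs with probability at least $9/10$.

In that case, every simulated projection satisfies the omitted constraints, because $|d_l^{\mathsf T}z|\le2\gamma r=\eta$. It is therefore the projection onto the true set $C_j$. By induction over the oracle calls, the true run equals the simulated run.

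For a chain agent, (18) gives $|e_N^{\mathsf T}w_k^0|=\tau_j$ and $\|w_k^0\|\le\tau_j\sqrt N$. Therefore

$$\tau_j\le\|w_k-w_k^0\|+\gamma\|w_k\|\le(1+\gamma)\|w_k-w_k^0\|+\gamma\sqrt N\,\tau_j,$$

which implies $\|w_k-w_k^0\|\ge\tau/2$. At least $K/4$ agents are chain agents. Combining this with (19) and (15),

$$\operatorname{err}(w)\ge\frac\tau4-\frac\tau8=\frac r{256N^{3/2}}>\varepsilon.$$

All three conclusions hold with probability at least $0.89$ under the random frame. By averaging, they hold with probability at least $4/5$ for some fixed frame. ■
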